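# How Aggressive Can Elimination Be? An Optimal Schedule for Learning a Best Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

An elimination algorithm for $(\epsilon,\delta)$-PAC learning a best arm pulls every remaining arm once per round and then discards some of them. Hassidim, Kupfer and Singer determined how many samples such an algorithm needs in total when $\delta\ge\frac1n$. We ask how many arms it needs to keep in each round, and find that one schedule is optimal in all rounds at once. In the limit of small $\epsilon$, small $\delta$ and large $n$:

- If $\delta\ge\frac1n$, it suffices to keep $n\exp\big(-(\epsilon\sqrt{2T}-\sqrt{\log(1/\delta)})_+^2\big)$ arms after round $T$. No algorithm of any kind can keep fewer in any round, up to factors of $1+o(1)$ in $T$ and in the count.
- For every schedule with a bounded number of polynomial cuts, we determine the best possible error exponent. One algorithm attains it on all such schedules.
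- The threshold $\delta=\frac1n$ is sharp in the exponent. Below it we determine the exact trade-off between samples and rounds. Both can be minimized together precisely down to $\delta=n^{-(1+\sqrt3)}$.

The algorithm replaces each reward by a coin flip and keeps the arms with the most heads. Without this added noise, the same rule is slower by an unbounded factor.

## 1 INTRODUCTION

We are given a set $A$ of $n$ arms. The pulls of arm $a$ are independent draws from an unknown distribution on $[0,1]$ with mean $\mu(a)$, and $a^\star$ is an arm of largest mean. An arm is *bad* if $\mu(a)<\mu(a^\star)-\epsilon$. An algorithm $(\epsilon,\delta)$-learns a best arm if on every instance it halts and returns a bad arm with probability at most $\delta$.

This takes $\Theta(\frac n{\epsilon^2}\log\frac1\delta)$ samples [7, 15]. Hassidim, Kupfer and Singer [9] found the leading constant. For $\delta\ge\frac1n$ and $\delta$ small, their algorithm ABALEH uses $(1+\lambda)\frac n{2\epsilon^2}\log\frac1\delta$ samples, where $\lambda>0$ is arbitrary. They proved a matching lower bound for *elimination algorithms*, which pull each remaining arm once per round and discard arms irrevocably.

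An elimination algorithm traces a curve, the number of arms left after each round. Its sample complexity is the area under this curve, but the rest of the curve matters too. Its length is the duration of the experiment, and its height is the number of candidates that must be maintained. These goals appear to conflict. Sampling all arms equally finishes quickly but discards nothing along the way. ABALEH discards almost everything early, and then spends order $\lambda^{-2}\epsilon^{-2}\log n$ rounds on what is left. This leads to the question:

<p align="center"><i>How few arms can be kept in each round, and can one algorithm keep that few in every round?</i></p>

**Main contribution.** Call an arm *alive after $T$ pulls* if the algorithm pulls it more than $T$ times or returns it, and let $S(T)$ be the set of such arms. For an elimination algorithm this is the set that remains after round $T$, but the definition applies to any algorithm. Likewise, the number of *rounds* of any algorithm is the largest number of pulls of one arm. Write $z_+=\max\{z,0\}$ and define

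$$N^\star(T)=n\exp\Big(-\big(\epsilon\sqrt{2T}-\sqrt{\log(1/\delta)}\big)_+^2\Big).$$

Our results, all for sufficiently small $\epsilon$ and $\delta$, are the following.

1. For $\delta\ge\frac1n$ we give an elimination algorithm with $|S(T)|\le\lceil N^\star(T/(1+\lambda))\rceil$ for all $T$ (Theorem 1). On $n$ fair coins, every $(\epsilon,\delta)$-learner has $\mathbb E|S(T)|\ge(1-\lambda)N^\star((1+\lambda)T)$ for all $T$ (Theorem 3). Our algorithm therefore attains the optimal number of samples together with the optimal number of rounds, $\frac1{2\epsilon^2}(\sqrt{\log n}+\sqrt{\log(1/\delta)})^2$. The last step of ABALEH exceeds the latter by a factor of more than $300/\lambda^2$.
2. For schedules that make a bounded number of cuts, each by a power of $n$, we give a formula for the optimal error exponent over all algorithms (Theorems 2 and 4).
3. For $\delta=n^{-\gamma}$ with $\gamma>1$, no algorithm is optimal in all rounds (Theorem 5). For every $\gamma>0$ we find all achievable pairs of samples and rounds (Theorem 6).

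### 1.1 Related work

**Learning an $\epsilon$-best arm.** The closest work is [9]. We take from it the idea of treating the best arm and the others asymmetrically: the best arm gets a tail bound at level $\delta$, while the others are only counted. The lower bound on *total* samples that Theorem 3 implies for general algorithms also follows from the change-of-measure lemma of [13], and we do not claim it as new.

**Elimination schedules.** Keeping the empirically best arms on a fixed schedule is the principle of Successive Rejects [3] and Sequential Halving [12]. General schedules are studied in [16], and $\epsilon$-best guarantees for halving, up to logarithmic factors, in [19]. Sharp exponents for schedules were recently obtained in [10, 14]. Those results concern the exact best arm, and let the total budget grow with $n$ fixed.

**Parallel time.** Work on limited adaptivity [1, 18] counts batches, inside which an arm may be pulled any number of times. The model of [11] limits repeated pulls within a batch and gives gap-dependent bounds. To our knowledge, the optimal number of surviving arms per round has not been determined before.

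**Techniques.** The minimal number of rounds, taken alone, is the classical error exponent of orthogonal signals [8]. Theorem 3 is an adaptive form of the sphere-packing argument for list decoding [17]. Replacing rewards by coin flips is a standard reduction to Bernoulli arms [2], and [5] remarks that halving behaves better on such arms. The convex hull in Section 3 parallels the formula for the ground state of the generalized random energy model [4, 6].

### 1.2 Paper organization

Section 2 introduces Coin Elimination and its optimal schedule. Section 3 analyzes the same algorithm on other schedules. Section 4 proves the matching lower bounds and treats $\delta<\frac1n$. Deferred proofs and a discussion appear in the appendices.

## 2 COIN ELIMINATION ALGORITHM

Let $L=\log\frac1\delta$ and $M=\log n$, with natural logarithms. We measure time so that $T$ pulls of an arm take time $t=2\epsilon^2T$. A *schedule* is a list of *cuts* $(t_k,N_k)$ with $0=t_0<t_1<\dots<t_K$ and $n=N_0>N_1>\dots>N_K=1$. Cut times are rounded up to multiples of $2\epsilon^2$. This changes the exponents below by $O(\epsilon^2)$, and we leave it out of the notation.

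> **Algorithm 1: Coin Elimination**
>
> **Input:** arms $A$, accuracy $\epsilon$, a schedule.
>
> 1. Set $S\leftarrow A$. Whenever a pull gives reward $\xi$, record only the flip of a coin with bias $\epsilon+(1-2\epsilon)\xi$.
> 2. For $k=1,\dots,K$: pull each arm of $S$ until it has $t_k/(2\epsilon^2)$ pulls in total, and keep in $S$ the $\lceil N_k\rceil$ arms with the most heads.
>
> **Output:** the arm left in $S$.

### 2.1 Levels

Each arm now behaves as a coin. We imagine its flips written in advance in an infinite *row*, so that empirical means are defined for discarded arms as well. Different rows are independent.

Let $p_0\in[\epsilon,1-\epsilon]$ be the bias of the coin of $a^\star$, and let $\omega=2\epsilon(1-2\epsilon)\sqrt{p_0(1-p_0)}$. The **level** of a number $p$ is $1+(p-p_0)/\omega$. Write $x_a$ for the level of the bias of arm $a$. Then $x_a\le x_{a^\star}=1$ for all $a$, and bad arms have negative level. Let $\hat x_a(t)$ be the level of the fraction of heads in row $a$ up to time $t$. Then $X_a(t)=t\,\hat x_a(t)$ is a sum of independent increments.

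In Lemmas 1–3, $\eta\in(0,1)$ and $C\ge1$ are arbitrary constants. The lemmas hold whenever $\epsilon$ is small enough and $t_\circ$ is large enough, in terms of $\eta$ and $C$ only. The first says that deviating by $v$ for time $t$ has probability about $e^{-tv^2}$. Its proof is in Appendix A.

**Lemma 1.** *Let $|x|\le C$, $0\le v\le C$ and $t\ge t_\circ$.*

*(a) If $x_a\le x$, then $\Pr[\hat x_a(t)\ge x+v+\eta]\le e^{-tv^2}$. More generally, let $v:(0,t]\to[0,C]$ be a nonincreasing step function. The probability that $X_a(r)\ge\int_0^r(x+v+\eta)$ holds at $r=t$ and at every jump $r$ of $v$ is at most $\exp(-\int_0^tv^2)$.*

*(b) If $x_a\ge x$, then $\Pr[\hat x_a(t)\le x-v-\eta]\le e^{-tv^2}$.*

*(c) If $x_a\ge x$, then $\Pr[\hat x_a(r)\ge x+v-\eta\text{ for all }r\in[t_\circ,t]]\ge\frac12e^{-tv^2}$.*

We also use the Chernoff bounds for a sum $Z$ of independent indicators:

$$\mathbb EZ\le N/2\ \Rightarrow\ \Pr[Z\ge N]\le e^{-N/6},\qquad \mathbb EZ\ge2N\ \Rightarrow\ \Pr[Z<N]\le e^{-N/4}.\tag{1}$$

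### 2.2 Lucky Arms

The **bar** $\tau_k$ is the lowest value of $\hat x_a(t_k)$ among the arms kept at cut $k$. Define $b_k>0$ by

$$N_k=ne^{-t_kb_k^2}.$$

If almost all arms have level $y$, then $\tau_k\approx y+b_k$.

This example contains the main idea. On the curve $N^\star$ we have $b_k=1-\sqrt{L/t_k}$. The best arm is then lost at cut $k$ with probability about $\exp(-(\sqrt L-y\sqrt{t_k})_+^2)$, which exceeds $\delta$ by a factor of up to $e^{2y\sqrt{Lt_k}}$. Losing the best arm is not yet an error, however. A bad arm must also beat the *luckiest* arm of level $y$, which has probability at most about $e^{-2y\sqrt{Mt_K}}$. The second factor pays for the first when $M\ge L$.

The coin flips guarantee that lucky arms exist. The next lemma finds them for an arbitrary profile of means.

**Lemma 2.** *Let $|\theta|\le C$, $0\le b\le u-\eta$, $u\le C$ and $t_\circ\le t\le t'$. Suppose the expected number of arms with $\hat x_a(t)\ge\theta+b$ is at least $\frac12ne^{-tb^2}$. Then the expected number of arms with $\hat x_a(r)\ge\theta+u-\eta$ for all $r\in[t_\circ,t']$ is at least $2ne^{-t'u^2}$.*

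*Proof.* We use Lemma 1 with $\zeta=\eta/4$ in place of $\eta$, and assume $e^{t_\circ\zeta^2}\ge4$. Put $z_a=x_a-\theta+2\zeta$, $\bar b=b+\zeta$ and $\bar u=u-\zeta$, so that $\bar b\le\bar u$.

By Lemma 1(a), the probability of $\hat x_a(t)\ge\theta+b$ is at most $e^{-t\bar b^2}$ if $z_a\le0$, and at most $e^{-t(\bar b-z_a)_+^2}$ if $z_a>0$. These probabilities sum to at least $\frac12ne^{-tb^2}\ge2ne^{-t\bar b^2}$. Therefore

$$\sum_{a:\,z_a>0}\exp\Big(t\big[\bar b^2-(\bar b-z_a)_+^2\big]\Big)\ge n.$$

For $z>0$, the function $v\mapsto v^2-(v-z)_+^2$ is nonnegative and nondecreasing on $v\ge0$. So the inequality remains true with $(t',\bar u)$ in place of $(t,\bar b)$. By Lemma 1(c), the expected number of arms that stay at or above $\theta+u-\eta$ is at least

$$\tfrac12\sum_{a:\,z_a>0}e^{-t'(\bar u-z_a)_+^2}\ \ge\ \tfrac12ne^{-t'\bar u^2}\ \ge\ 2ne^{-t'u^2}.\qquad\square$$

As a result, a high bar at an early cut forces a high bar at a later one.

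**Lemma 3.** *Suppose $t_1\ge t_\circ$, $b_J\le C$, and $b_k\le b_J-3\eta$ for all $k<J$. Except with probability $J\exp(-e^{\eta^2t_J}/6)$,*

$$\tau_k\le b_k+(\tau_J-b_J)_++3\eta\qquad\text{for all }k\le J.$$

*Proof.* The case $k=J$ is trivial, so let $J>1$. Let $\theta$ be the least number in $\{0,\eta,2\eta,\dots\}$ such that, for every $k<J$, the expected number of arms of $A$ with $\hat x_a(t_k)\ge\theta+b_k$ is less than $N_k/2$. All levels are at most $1$, so Lemma 1(a) gives $\theta\le1+3\eta$. By (1), for each $k<J$ we have $\tau_k<\theta+b_k$ except with probability $e^{-N_k/6}$. This gives the inequality if $\theta=0$.

If $\theta>0$, the defining condition fails at $\theta-\eta$ for some $k<J$. Apply Lemma 2 at $\theta-\eta$ with $(t,b)=(t_k,b_k)$ and $(t',u)=(t_J,b_J-\eta)$, and put $N=ne^{-t_J(b_J-\eta)^2}$. By (1), except with probability $e^{-N/4}$, at least $N$ arms have empirical level at least $\theta+b_J-3\eta$ throughout $[t_1,t_J]$.

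These arms are strictly above every bar before cut $J$, so all of them reach that cut. Since $N\ge N_J$, we get $\tau_J\ge\theta+b_J-3\eta$, and the inequality follows. The probability bound holds because $N_k\ge N\ge e^{\eta^2t_J}$ for all $k<J$. $\square$

### 2.3 The Optimal Schedule

**Theorem 1.** *For every $\lambda\in(0,1)$ there are $\epsilon_0,\delta_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $\frac1n\le\delta\le\delta_0$. On a suitable schedule, Coin Elimination $(\epsilon,\delta)$-learns a best arm, stops within $\frac{1+\lambda}{2\epsilon^2}(\sqrt M+\sqrt L)^2$ rounds, and satisfies*

$$|S(T)|\le\big\lceil N^\star\big(T/(1+\lambda)\big)\big\rceil\qquad\text{for all }T.$$

*Proof.* **The schedule.** Take $\eta<\frac1{11}$ such that $1/\eta$ is an integer and $(1+\eta)/(1-11\eta)^2<1+\lambda$. The last cut is at $t_K=(\sqrt M+\sqrt L)^2/(1-7\eta)^2$. The earlier cuts are

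$$t_k=\frac{(1+\eta)^kL}{(1-11\eta)^2},\qquad N_k=n\exp\Big(-L\big((1+\eta)^{k/2}-1\big)^2\Big),$$

for all $k\ge1$ for which this time is less than $t_K$. If exactly $k<K$ cuts have been made by time $t=2\epsilon^2T$, then $t/(1+\lambda)\le(1+\eta)^kL$. Hence $N_k\le N^\star(T/(1+\lambda))$, as required.

We have $b_K=1-7\eta-\sqrt{L/t_K}$, and $b_k=1-11\eta-\sqrt{L/t_k}$ for $k<K$. Since $t_1\ge L$ is large, Lemma 3 applies with $J=K$. As $t_K\ge M$ and $K=O(\log M)$, it fails with probability at most $\frac1{2n}\le\frac\delta2$ when $n\ge1/\delta_0$ is large.

**Likelihood of an error.** Suppose the conclusion of Lemma 3 holds and a bad arm is returned. Let $k$ be the cut that removes $a^\star$, so that $\hat x_{a^\star}(t_k)\le\tau_k$. Let $y$ be the largest point of the grid $Y=\{0,\eta,\dots,1\}$ with $y\le(\tau_K-b_K)_+$. Then both of the following events occur:

- $U_{k,y}$: either $y=1$, or $\hat x_{a^\star}(t_k)\le b_k+y+4\eta$.
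- $V_y$: either $y=0$, or some bad arm has $\hat x_a(t_K)\ge b_K+y$.

For fixed $k$ and $y$ these events concern different rows, so they are independent. Put $z=(y-\eta)_+$. Lemma 1(b) gives

$$\Pr[U_{k,y}]\le e^{-t_k(1-b_k-y-5\eta)_+^2}\le e^{-(\sqrt L+(\eta-z)\sqrt{t_k})_+^2}\le e^{-L-2(\eta-z)\sqrt{Lt_k}}.$$

The last step bounds the convex function $(\cdot)_+^2$ from below by its tangent at $\sqrt L$. Lemma 1(a), a union bound and $t_Kb_K^2=M$ give

$$\Pr[V_y]\le ne^{-t_K(b_K+z)^2}\le e^{-2z\sqrt{Mt_K}}.$$

Since $L\le M$ and $t_k\le t_K$, the product of the two bounds is at most $\delta e^{-2\eta\sqrt{Lt_k}}$. Summing over $y$ and $k$, and using $t_k\ge(1+\eta)^{k-1}L$, we obtain at most

$$\delta\Big(1+\frac1\eta\Big)\sum_{k\ge1}\exp\big(-2\eta L(1+\eta)^{(k-1)/2}\big).$$

This is at most $\delta/2$ when $\delta_0$ is small. $\square$

**Sample complexity.** We have $\int_0^\infty e^{-(\sqrt t-\sqrt L)_+^2}dt=L+\sqrt{\pi L}+1$. Summing the bound of Theorem 1 over the rounds thus gives at most $(1+2\lambda)\frac n{2\epsilon^2}\log\frac1\delta$ samples when $\delta_0$ is small. This recovers the constant of [9].

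## 3 COIN ELIMINATION ON OTHER SCHEDULES

We now ask what error can be achieved when the schedule is imposed from outside. A **shape** is a fixed list of points $(s_k,m_k)$ with

$$0=s_0<s_1<\dots<s_K,\qquad 1=m_0>m_1>\dots>m_K=0.$$

For each $n$ it defines the schedule $t_k=s_kM$, $N_k=n^{m_k}$, for which $b_k=\sqrt{(1-m_k)/s_k}$. An algorithm of any kind **obeys** the shape if it always has at most $\lceil N_k\rceil$ arms alive at time $t_k$, for every $k$, and pulls no arm beyond time $t_K$.

Take the greatest convex function on $[0,s_K]$ that lies on or below all the points $(s_k,m_k)$, and let $c_k$ be its value at $s_k$. Define

$$u_k=\sqrt{\frac{c_{k-1}-c_k}{s_k-s_{k-1}}},\qquad H=\sum_{k=1}^Ku_k(s_k-s_{k-1}).$$

We use the following immediate properties:

- $1=c_0>c_1>\dots>c_K=0$ and $c_k\le m_k$.
- $\max_kb_k=u_1\ge u_2\ge\dots\ge u_K>0$.
- If $u_{k+1}<u_k$, then $c_k=m_k$.

Let $u(\cdot)$ be the step function equal to $u_k$ on $(t_{k-1},t_k]$. Then $\int_0^{t_k}u^2=(1-c_k)M$ and $\int_0^{t_K}u=HM$. Informally, $HM$ is the most luck that a surviving arm can collect. The **exponent** of the shape is

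$$\mathcal E=\min_{1\le k\le K}\ \min_{0\le y\le1}\Big\{s_k(1-y-b_k)_+^2+s_Ky^2+2Hy\Big\}.\tag{2}$$

The first term is the cost of losing the best arm at cut $k$ among arms of level $y$. The other two are the cost of a bad arm beating those arms.

**Theorem 2.** *Fix a shape and $\beta>0$. For all sufficiently small $\epsilon$ and large $n$, Coin Elimination on this shape errs with probability at most $n^{-\mathcal E+\beta}$ on every instance.*

Lemma 3 handles the cuts up to the first one that maximizes $b_k$. After that cut, lucky arms can be crowded out by others. The next lemma, proved in Appendix B, shows that the arms replacing them are just as useful.

**Lemma 4.** *Fix $0<\eta<u_K$, a cut $j$ and $y\in[0,1]$. Let $v$ equal $u_1$ on $(0,t_j]$ and $u(\cdot)$ on $(t_j,t_K]$. For small $\epsilon$, the following holds except with probability $e^{-n^{\Omega(1)}}$. If $\tau_j\ge y+u_1$, then the returned arm $a$ satisfies*

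$$X_a(r)\ge\int_0^r\big(y-4(K-1)\eta+v\big)$$

*at $r=t_K$ and at every jump $r$ of $v$.*

*Proof of Theorem 2.* Let $J$ be the first index with $b_J=u_1$. Take $\eta<u_K$ with $1/\eta$ an integer and $b_k\le b_J-3\eta$ for all $k<J$. Except with probability $e^{-n^{\Omega(1)}}$, the conclusion of Lemma 3 holds, and so does that of Lemma 4 for all $j$ and all $y\in Y=\{0,\eta,\dots,1\}$.

Suppose this is so and a bad arm is returned. Let $k$ be the cut that removes $a^\star$, and let $i=\min\{k,J\}$. Let $j$ maximize $\tau_j$ over $j\ge J$, and let $y$ be the largest point of $Y$ with $y\le(\tau_j-u_1)_+$. Two events occur, which we bound for fixed $(k,j,y)$.

First, either $y=1$ or $\hat x_{a^\star}(t_k)\le b_i+y+4\eta$. This follows from Lemma 3 if $k<J$, and from $\tau_k\le\tau_j$ otherwise. By Lemma 1(b) and $s_k\ge s_i$, this event has probability at most $n^{-s_i(1-y-b_i-5\eta)_+^2}$.

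Second, put $z=(y-4K\eta)_+$. By Lemma 4, either $z=0$ or some bad arm has $X_a(r)\ge\int_0^r(v+z+\eta)$ at $t_K$ and at all jumps of $v$. By Lemma 1(a) and $v\ge u$, this event has probability at most

$$n\exp\Big(-\int_0^{t_K}(u+z)^2\Big)=n^{-s_Kz^2-2Hz}.$$

The two events are independent, and the product of their bounds is at most $n^{-\mathcal E+O(\eta)}$. The number of triples $(k,j,y)$ does not depend on $n$. Taking $\eta$ small completes the proof. $\square$

### 3.1 The Role of the Coins

The flips discard information, yet the theorem fails without them. The proof of the following claim is in Appendix B.

**Claim 1.** *Fix a shape and $\beta>0$, and let Algorithm 1 rank arms by their raw empirical means. For small $\epsilon$ and large $n$, on some instance it errs with probability at least $n^{-s_1(1-1/\sqrt{s_K})_+^2-\beta}$.*

To see the effect, let $\delta=n^{-\gamma}$ with $\gamma\le1$. Using at most $(1+\lambda)\frac n{2\epsilon^2}\log\frac1\delta$ samples requires $s_1\le(1+\lambda)\gamma$. Claim 1 then forces $s_K\ge4/\lambda^2$. With the flips, Theorem 1 finishes by time $4(1+\lambda)M$.

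## 4 LOWER BOUND

The bounds in this section hold for all algorithms. They may be randomized, pull arms in any order, and return to arms they had set aside.

### 4.1 A Bound for Every Round

**Theorem 3.** *For every $\lambda\in(0,1)$ there are $\epsilon_0,\delta_0>0$ such that the following holds for $\epsilon\le\epsilon_0$, $\delta\le\delta_0$ and all $n$. If an algorithm $(\epsilon,\delta)$-learns a best arm, then on the instance of $n$ fair coins*

$$\mathbb E|S(T)|\ge(1-\lambda)\,N^\star\big((1+\lambda)T\big)\qquad\text{for all }T.$$

*Proof.* Fix $T$ and an arm $a$. Let $P_x$ be the law under which $a$ is a coin of bias $p=\frac12+\epsilon x$ and all other arms are fair. The event $E=\{a\in S(T)\}$ depends on row $a$ only through its first $T$ entries, so $P_x(E)$ is a polynomial in $x$. For $x>1$ all other arms are bad and $P_x(E^c)\le\delta$. By continuity, $P_1(E^c)\le\delta$. We may assume $0<P_x(E)<1$ on $[0,1]$, since otherwise $P_0(E)=1$.

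For $F\in\{E,E^c\}$ let $g_F(x)=\sqrt{\log(1/P_x(F))}$. If $B$ counts the heads among the first $T$ entries of row $a$, then

$$\frac d{dx}\log P_x(F)=\frac{\epsilon\,\mathbb E_x[B-Tp\mid F]}{p(1-p)}.$$

Jensen's inequality and Hoeffding's lemma give $\exp(z\,\mathbb E_x[B-Tp\mid F])\le e^{z^2T/8}/P_x(F)$ for all real $z$. Optimizing $z$ yields $|\mathbb E_x[B-Tp\mid F]|\le g_F(x)\sqrt{T/2}$. Hence on $[0,1]$,

$$|g_F'|\le\rho:=\frac{\epsilon\sqrt{2T}}{1-4\epsilon^2}.$$

In particular, $g_{E^c}(x)\ge\sqrt L-\rho(1-x)$.

Let $c=\max\{1,\sqrt{\log(1/\lambda)}\}$, and take $\delta_0$ small enough that $\sqrt L>c$. If $\rho\le\sqrt L-c$, then $P_0(E)\ge1-e^{-c^2}\ge1-\lambda$.

Otherwise choose $x\in[0,1]$ with $\rho(1-x)=\sqrt L-c$. Then $P_x(E)\ge1-1/e$, so $g_E(x)\le1$ and

$$g_E(0)\le1+\rho x=\rho+c+1-\sqrt L\le\epsilon\sqrt{2(1+\lambda)T}-\sqrt L.$$

The last step holds for small $\epsilon_0$ and $\delta_0$, because $\rho>\sqrt L-c$ is large.

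In both cases $P_0(E)\ge(1-\lambda)N^\star((1+\lambda)T)/n$. Summing over $a$ proves the theorem. $\square$

### 4.2 A Bound for Every Shape

**Theorem 4.** *Fix a shape and $\beta>0$. For all sufficiently small $\epsilon$ and large $n$, every algorithm that obeys the shape errs with probability at least $n^{-\mathcal E-\beta}$ on some instance.*

The arms in the construction are themselves coins, and their rows hold their rewards. We define levels with $p_0=\frac12$. Fix $y\in[0,1]$ and a small $\eta>0$.

Under the law $P$, each arm is independently a *decoy* of level $-\eta$ with probability $\eta$, and otherwise has level $y$. The law $Q_a$ is the same, except that arm $a$ has level $1$. For small $\epsilon$ we have $(1+\eta)\omega>\epsilon$, so returning a decoy is an error under $Q_a$. Let $\hat a$ denote the returned arm.

The first lemma, proved in Appendix C, says that no algorithm obeying the shape can select for more luck than $HM$.

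**Lemma 5.** *If $\epsilon$ is small and the algorithm obeys the shape, then under $P$, with probability $1-o(1)$ as $n\to\infty$,*

$$\hat x_{\hat a}(t_K)\le y+H/s_K+2\eta.$$

The second lemma hides the best arm among the discarded ones.

**Lemma 6.** *Let the algorithm obey the shape, and fix $s>0$ and $b\in[0,1]$. Call arm $a$* missed *if it is not alive at time $sM$ and $\hat x_a(sM)\ge y+b-2\eta$. Suppose that under $P$, with probability $1-o(1)$, at least $\eta n^{1-sb^2}$ arms are missed. Then for small $\epsilon$ and large $n$, on some instance the algorithm errs with probability at least*

$$n^{-s(1-y-b)^2-s_Ky^2-2Hy-O(\eta)}.$$

*Proof.* Consider a row up to time $t$ with empirical level $\hat x$. Its likelihood ratio for level $x$ against level $x'$ is monotone in $\hat x$. For bounded levels, equation (4) of Appendix A shows that the ratio equals

$$\exp\Big(t\big[(\hat x-x')^2-(\hat x-x)^2+O(\sqrt\epsilon)\big]\Big).\tag{3}$$

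Let $F_a$ be the event that $a$ is missed and the inequality of Lemma 5 holds. On this event $\hat a\ne a$, and the event depends on row $a$ only up to time $sM$. Evaluate (3) at $\hat x=y+b-2\eta$. By monotonicity, on $F_a$ the ratio for level $1$ against either $y$ or $-\eta$ is at least $n^{sb^2-s(1-y-b)^2-O(\eta)}$. Also $\sum_aP(F_a)\ge\frac\eta2n^{1-sb^2}$. Therefore

$$\frac1n\sum_aQ_a(F_a)\ge n^{-s(1-y-b)^2-O(\eta)}.$$

Under $Q_a$, condition on row $a$, on the other rows up to time $t_K$, and on the algorithm's randomness. This determines $\hat a$ and whether $F_a$ occurs. The types of the arms are independent. So on $F_a$, the conditional odds that $\hat a$ is a decoy are $\frac\eta{1-\eta}$ times the likelihood ratio of its row for level $-\eta$ against level $y$.

By (3) at $\hat x=y+H/s_K+2\eta$ and monotonicity, these odds are at least $n^{-s_Ky^2-2Hy-O(\eta)}$. The conditional probability is at least $\frac12\min\{1,\text{odds}\}$. Multiplying by the previous display bounds the error averaged over a distribution on instances, so some instance attains the bound. $\square$

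*Proof of Theorem 4.* Let $(k,y)$ attain the minimum in (2). Since $b_k>0$, we have $y<1$. Put $s=s_k$ and $b=\min\{b_k,1-y\}>0$, and take $\eta<b/2$.

By Lemma 1(c), under $P$ each arm independently has $\hat x_a(t_k)\ge y+b-2\eta$ with probability at least $\frac14n^{-s(b-\eta)^2}$. By (1), with probability $1-o(1)$ there are at least $3n^{1-sb^2}$ such arms. At most $\lceil N_k\rceil\le2n^{1-sb^2}$ of them are alive at time $t_k$, and the rest are missed. Since $1-y-b=(1-y-b_k)_+$, Lemma 6 gives error at least $n^{-\mathcal E-O(\eta)}$. $\square$

### 4.3 Smaller Error Probabilities

In this subsection $\delta=n^{-\gamma}$ for a constant $\gamma>0$, and one *unit* is $\frac{\log n}{2\epsilon^2}$ pulls. All statements are for $\epsilon$ sufficiently small and $n$ sufficiently large in terms of the other constants. The curve $N^\star$ reaches $1$ after $s^\star=(1+\sqrt\gamma)^2$ units.

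**Theorem 5.** *Let $\gamma>1$.*

*(a) For every $c\in(0,1)$, some elimination algorithm $(\epsilon,\delta)$-learns a best arm with at most $\lceil n^c\rceil$ arms alive after $s^\star$ units.*

*(b) For every $d$ there is $c>0$ such that no algorithm can $(\epsilon,\delta)$-learn a best arm while always pulling each arm for at most $d$ units and always having at most $n^c$ arms alive after $s^\star+c$ units.*

*Proof.* (a) Take the shape with cuts $(s^\star,c)$ and $(d,0)$, where $d$ is large. If $y\ge2\sqrt{\gamma/d}$, the term $dy^2$ in (2) exceeds $\gamma$. For smaller $y$, as $d\to\infty$, the first term tends uniformly to $(\sqrt{s^\star}-\sqrt{1-c})^2>\gamma$ for $k=1$, and to infinity for $k=2$. So $\mathcal E>\gamma$ for large $d$, and Theorem 2 applies.

(b) We may assume $d>s^\star+1$. Such an algorithm obeys the shape with cuts $(s^\star+c,c)$ and $(d,0)$. As $c\to0$ we have $H\to\sqrt{s^\star}$, and the expression in (2) for $k=1$ tends to

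$$\big(\sqrt\gamma-y\sqrt{s^\star}\big)_+^2+dy^2+2y\sqrt{s^\star}.$$

At $y=0$ this equals $\gamma$ and has derivative $2\sqrt{s^\star}(1-\sqrt\gamma)<0$. So $\mathcal E<\gamma$ for small $c$, and Theorem 4 applies. $\square$

Thus for $\gamma>1$, an algorithm with nearly the fewest rounds is beaten by a power of $n$ in some earlier round. One can still ask to minimize just the samples and the rounds. Call a pair $(w,d)$ of positive numbers **achievable** if, for every $\lambda>0$, some $(\epsilon,\delta)$-learner uses at most $(1+\lambda)wn$ units in total and at most $(1+\lambda)d$ units on each arm.

**Theorem 6.** *Let $d_\gamma=(1+\sqrt\gamma)^2$ for $\gamma\le1$ and $d_\gamma=2(1+\gamma)$ for $\gamma\ge1$. The pair $(w,d)$ is achievable if and only if*

$$d\ge d_\gamma\qquad\text{and}\qquad w\ge\gamma+\frac{(\gamma-\sqrt d)_+^2}{d+2\sqrt d-\gamma}.$$

*Coin Elimination with at most two cuts achieves every such pair. In particular, the separate optima $w=\gamma$ and $d=d_\gamma$ are achievable together if and only if $\gamma\le1+\sqrt3$.*

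*Proof.* Define

$$E_1=\min_{0\le y\le1}\big\{w(1-y)^2+dy^2+2y\sqrt d\big\}=w-\frac{(w-\sqrt d)_+^2}{w+d},$$

$$E_2=\min_{0\le y\le1}\big\{(\sqrt d(1-y)-1)_+^2+dy^2+2y\sqrt d\big\}=\begin{cases}(\sqrt d-1)_+^2&d\le4,\\ d/2-1&d\ge4.\end{cases}$$

The first condition of the theorem says $E_2\ge\gamma$. Given the first, the second says $E_1\ge\gamma$.

**Sufficiency.** Replace $w$ and $d$ by $1+\lambda/2$ times their values, which makes $E_1,E_2>\gamma$. If $w\ge d$, use the single cut $(d,0)$, whose exponent is $E_2$. Otherwise use the cuts $(w,1-c)$ and $(d,0)$. For $c\le w/d$ this shape has $H=\sqrt d$, and its exponent tends to $\min\{E_1,E_2\}$ as $c\to0$. It uses at most $wn+d\lceil n^{1-c}\rceil$ units in total. Theorem 2 applies in both cases.

**Necessity.** By continuity of $E_1$ and $E_2$, it suffices to treat algorithms that use at most $wn$ units in total and $d$ units per arm. Such an algorithm obeys the shape with the single cut $(d,0)$, for which $H=\sqrt d$. Theorem 4 gives $E_2\ge\gamma$.

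Next apply Lemma 6 to this shape, with $b=0$, $s=w/(1-4\eta)$, and $y$ the minimizer in $E_1$. At most $(1-4\eta)n+1$ arms are alive at time $sM$. By Lemma 1(b), under $P$ each arm independently has $\hat x_a(sM)<y-2\eta$ with probability at most $\eta+o(1)$. So with probability $1-o(1)$ there are at most $2\eta n$ such arms, and at least $\eta n$ arms are missed. Letting $\eta\to0$ gives $E_1\ge\gamma$.

Finally, $(\gamma,d_\gamma)$ is achievable exactly when $\gamma^2\le d_\gamma$, that is, when $\gamma\le1+\sqrt3$. $\square$

## A Coin Elimination Algorithm

Let $\sigma^2=p_0(1-p_0)\ge\epsilon/2$. A number $p$ of bounded level satisfies $|p-p_0|=O(\epsilon\sigma)=O(\sqrt\epsilon\,\sigma^2)$. So for small $\epsilon$ it lies in $(0,1)$, and $p(1-p)=(1+O(\sqrt\epsilon))\sigma^2$. By Taylor's theorem, the Kullback–Leibler divergence between coins of bounded levels $x,x'$ and biases $p,p'$ is

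$$\mathrm{kl}(p,p')=(1+O(\sqrt\epsilon))\frac{(p-p')^2}{2\sigma^2}=(1+O(\sqrt\epsilon))\,2\epsilon^2(x-x')^2.\tag{4}$$

One flip $B$ of bias $p$ adds $2\epsilon^2(B-p)/\omega$ to $X_a(t)-x_at$. Apply the bound $\log\mathbb Ee^{z(B-p)}\le p(1-p)(e^{|z|}-1-|z|)$ with $z=4v\epsilon^2/\omega=O(\sqrt\epsilon)$. For bounded $x_a$ and bounded $v$ of either sign, this gives

$$\log\mathbb E\,e^{2v(X_a(t)-x_at)}\le(1+O(\sqrt\epsilon))\,v^2t.\tag{5}$$

Both estimates are uniform in $p_0\in[\epsilon,1-\epsilon]$.

*Proof of Lemma 1.* All the events are monotone in the flips, so we may assume $x_a=x$.

(a) A nonnegative nonincreasing step function is a nonnegative combination of the indicators of $(0,r]$, where $r$ ranges over its jumps and $t$. The event therefore implies $\int v\,dX_a\ge\int v(x+v+\eta)$. By Markov's inequality, independence of increments and (5), its probability is at most

$$\exp\Big((1+O(\sqrt\epsilon))\int v^2-2\int v^2-2\eta\int v\Big)\le\exp\Big(-\int v^2\Big).$$

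(b) The same argument applies with $v$ constant and the signs reversed.

(c) Let $F$ be the event, let $v'=(v-\eta/2)_+$, and let $Q$ be the law of a row of level $x+v'$. By (5), under $Q$ the process

$$\exp\Big(-\frac\eta2\big(X_a(r)-(x+v')r\big)-\frac{\eta^2r}8\Big)$$

is a nonnegative supermartingale starting at $1$. If $F$ fails at a time $r\ge t_\circ$, then $X_a(r)-(x+v')r\le-\eta r/2$, so the process reaches $e^{\eta^2t_\circ/8}$. The maximal inequality gives $Q(F)\ge1-e^{-\eta^2t_\circ/8}$. If $v'=0$, this proves the claim.

Otherwise, the data-processing inequality and (4) give

$$Q(F)\log\frac1{\Pr[F]}\le(1+O(\sqrt\epsilon))\,t\,v'^2+\log2.$$

We have $v'^2\le v^2-\eta^2/4$ and $v\le C$. So the right side is at most $Q(F)\,tv^2$ when $\epsilon$ is small and $t_\circ$ is large. $\square$

## B Coin Elimination on Other Schedules

*Proof of Lemma 4.* Call a cut $k\ge j$ *tight* if $k=j$ or $c_k=m_k$. The last cut is tight, and $v$ jumps only at tight cuts. Put $y_k=y-4(k-j)\eta$ and $h_k=\int_0^{t_k}(y_k+v)$. It suffices to prove the following for $k=j,\dots,K$:

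> At least $n^{c_k}$ survivors of cut $k$ have $X_a(t_k)\ge h_k$. If $k$ is tight, all survivors do.

For $k=j$ this is the hypothesis $\tau_j\ge y+u_1$. Assume the statement for all cuts from $j$ up to some $k<K$, and let $G$ be the set of survivors of cut $k$ with $X_a(t_k)\ge h_k$.

**Most arms of $G$ have high level.** The numbers $y_k$ decrease with $k$. Hence every $a\in G$ satisfies $X_a(r)\ge\int_0^r(y_k+v)$ at $r=t_k$ and at every earlier jump of $v$. Apply Lemma 1(a) with $x=y_k-2\eta$ and the function $v+\eta$. The expected number of arms in all of $A$ that have level at most $y_k-2\eta$ and satisfy these inequalities is at most

$$n\exp\Big(-\int_0^{t_k}(v+\eta)^2\Big)\le n^{c_k-\eta^2s_k},$$

where we used $v\ge u$. By (1), there are fewer than $\frac12n^{c_k}$ of them, except with probability $\exp(-n^{c_k}/12)$. So at least $\frac12n^{c_k}$ arms of $G$ have level above $y_k-2\eta$.

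**Enough of them are lucky again.** The flips in $(t_k,t_{k+1}]$ are independent of the history up to cut $k$. Apply Lemma 1(c) to these flips, with $x=y_k-2\eta$ and deviation $u_{k+1}-\eta$. Each of the arms just found has empirical level at least $y_{k+1}+u_{k+1}$ on this interval with probability at least $\frac12n^{-(s_{k+1}-s_k)(u_{k+1}-\eta)^2}$.

The expected number of successes is at least $n^{c_{k+1}+\Omega(1)}$. By (1), there are at least $n^{c_{k+1}}$ successes, except with probability $e^{-n^{\Omega(1)}}$. Each successful arm has $X_a(t_{k+1})\ge h_{k+1}$. Cut $k+1$ keeps the top $\lceil n^{m_{k+1}}\rceil$ arms, and $m_{k+1}\ge c_{k+1}$ with equality if the cut is tight. This proves the statement for $k+1$. $\square$

*Proof of Claim 1.* Define levels of raw means with $p_0=\frac12$. For small $\eta$, put $v=\min\{1,1/\sqrt{s_K}\}-\eta$ and $y=v-3\eta$. Let $\lfloor n/2\rfloor$ arms return a constant reward of level $y$. Let one arm be a coin of level $1$, and let the rest be coins of level $-\eta$, which are bad.

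By Lemma 1(c), each bad coin stays above $y$ throughout $[t_1,t_K]$ with probability at least $\frac12n^{-s_Kv^2}$. Since $s_Kv^2<1$, some bad coin does so with probability $1-o(1)$. That coin survives every cut that a constant arm survives, so no constant arm is returned.

Now use Lemma 1(c) with heads and tails exchanged. Independently of the bad coins, the best arm is below $y$ at time $t_1$ with probability at least $\frac12n^{-s_1(1-y+2\eta)^2}$. It is then removed, because $\lceil N_1\rceil<\lfloor n/2\rfloor$. When both events occur, a bad coin is returned. Taking $\eta$ small proves the claim. $\square$

## C Lower Bound

*Proof of Lemma 5.* Condition on the types of the arms, all of which have level at most $y$. Let $R_0=A$, and for $k\ge1$ let $R_k$ be the set of arms alive at time $t_k$. These sets decrease and contain $\hat a$. Define

$$Z_{a,k}=X_a(t_k)-\int_0^{t_k}(y+\eta+u),\qquad W_k=\mathbb E\sum_{a\in R_k}e^{2u_{k+1}Z_{a,k}}\quad(0\le k<K).$$

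Whether $a\in R_k$ does not depend on the entries of row $a$ after time $t_k$, in whatever order the arms are pulled. So (5) gives, for small $\epsilon$,

$$\mathbb E\sum_{a\in R_k}e^{2u_{k+1}Z_{a,k+1}}\le W_k\,e^{-u_{k+1}^2(t_{k+1}-t_k)}=W_k\,n^{c_{k+1}-c_k}.\tag{6}$$

Let $k+1<K$. If $u_{k+2}=u_{k+1}$, the left side of (6) is at least $W_{k+1}$. Otherwise $c_{k+1}=m_{k+1}$, so $|R_{k+1}|\le2n^{c_{k+1}}$, and we use $e^{2u_{k+2}z}\le1+e^{2u_{k+1}z}$ for all real $z$. In both cases

$$W_{k+1}\le W_k\,n^{c_{k+1}-c_k}+2n^{c_{k+1}}.$$

Since $W_0=n$, induction gives $W_k\le(2k+1)n^{c_k}$. Then (6) with $k=K-1$ yields $\mathbb E\,e^{2u_KZ_{\hat a,K}}\le2K$. By Markov's inequality,

$$\Pr[Z_{\hat a,K}>\eta t_K]\le2K\,n^{-2u_K\eta s_K}=o(1).$$

The inequality $Z_{\hat a,K}\le\eta t_K$ is exactly the one claimed. $\square$

## D Discussion

The condition $\delta\ge\frac1n$ enters [9] as a requirement of the analysis. Theorems 1, 3 and 5 show that it also marks a real boundary. On one side a single schedule is optimal in every round, and on the other the experimenter must choose which rounds to favor.

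Our results are asymptotic, and we have not optimized $\epsilon_0$, $\delta_0$ or the required number of arms. Our upper bounds need $\epsilon$ to be small, which those of [9] do not. For fixed $\epsilon$ the tails of a coin are not exactly quadratic, and finding the optimal curve in that case remains open.
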